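\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\para}[1]{\par\addvspace{0.8\baselineskip}\noindent\textbf{#1.}\enspace\ignorespaces}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\avg}[1]{\langle #1\rangle}

\title[An Elementary Proof of Robustness in Continuous-Time RL]{An Elementary Proof of Policy Robustness for Entropy-Regularized Continuous-Time Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cao, Acero, \v{S}i\v{s}ka and Zhang showed that an entropy-regularized objective bounds from below the worst-case return of a continuous-time Markov decision process whose rewards and transition rates are both perturbed. Their argument for perturbations of the rates rests on Girsanov's theorem for jump processes. We give a short proof that uses no stochastic calculus and no change of measure between path laws. We divide the perturbed Bellman equation by its solution, apply $z-1\ge\log z$ to each term, and average under the baseline occupancy measure. This gives the same robust set and the same constants. It does not require the two models to allow the same transitions, and it identifies the cases of equality. We also give direct proofs of the companion occupancy-based and reward-only guarantees.
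\end{abstract}

\keywords{Entropy regularization; policy robustness; continuous-time Markov decision processes; Bellman equation; logarithmic transformation}

\maketitle

% ======================================================================
\section{Introduction}\label{sec:intro}
% ======================================================================

A policy obtained by reinforcement learning (RL) is seldom run in exactly the model on which it was trained. It is therefore useful to have a quantity, computable in the training model, that bounds the return of the policy in all nearby models. In discrete time, entropy-regularized objectives are known to serve this purpose \cite{eysenbach2022maximum,husain2021regularized}.

Cao, Acero, \v{S}i\v{s}ka and Zhang \cite{cao2026entropy} obtained such bounds for continuous-time Markov decision processes (CTMDPs). Their main result lets an adversary change both the reward and the dynamics, and it has two forms. One measures the change of dynamics through occupancy measures \cite[Theorem 3.2]{cao2026entropy}. The other measures it through the transition rates themselves \cite[Theorem 3.6]{cao2026entropy}. The second form is the harder one, since it must turn local information on rates into a bound on an infinite-horizon return. In \cite{cao2026entropy} this is done by computing the likelihood ratio of the two path laws.

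The statement, however, concerns only finitely many rates and rewards, and the returns in it solve finite linear systems. This suggests a question:
\begin{quote}
\emph{Can the robustness guarantee be read directly from the Bellman equation?}
\end{quote}

\para{Our Contribution}
We show that it can.
\begin{itemize}[leftmargin=10mm]
\item We prove the rate-based guarantee of \cite{cao2026entropy} at full strength, from one scalar inequality applied to the terms of the Bellman equation (Theorem~\ref{thm:local}). The proof is in Appendix~\ref{app:local}, and the three elementary facts it uses are proved in Appendix~\ref{app:facts}.
\item The same argument dispenses with the common-support hypothesis \cite[Assumption 3.5]{cao2026entropy} and shows which models attain the bound (Proposition~\ref{prop:equality}).
\item We deduce the reward-only and occupancy-based guarantees from Jensen's inequality, in place of the Lagrange duality used in \cite{cao2026entropy} (Theorems~\ref{thm:reward} and~\ref{thm:global}). This simplification is routine. We include it so that both forms of the main result are covered.
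\end{itemize}

\subsection{Closely Related Works}

\para{Entropy regularization and robustness}
The three bounds below and their robust sets are due to \cite{cao2026entropy}. So is the last step of our proof of Theorem~\ref{thm:local}, which applies the Gibbs inequality at each state. We know of no earlier proof of that theorem other than the original one. Discrete-time predecessors include \cite{husain2021regularized,eysenbach2022maximum,ashlag2025state}. Our intermediate estimate \eqref{eq:key} also occurs in \cite[Appendix B.6]{cao2026entropy}, and what we change is its derivation. Its discrete-time counterpart is \cite[Theorem 3.1]{eysenbach2022mismatched}, obtained there as an evidence lower bound over trajectories.

\para{Logarithmic transformations}
Taking the logarithm of a positive solution of a linear backward equation is a classical way to produce a control problem with an entropy cost. See Fleming \cite{fleming1978exit} for diffusions, Sheu \cite{sheu1985stochastic} for jump processes, and Todorov \cite{todorov2006linearly} for discrete-time MDPs. Averaging the quotient $Qv/v$, for a generator $Q$ and a positive function $v$, goes back to Donsker and Varadhan \cite{donsker1975variational}. We borrow these ideas. Our observation is that, when they are applied to the perturbed value function action by action, they give the estimate needed in \cite{cao2026entropy} in one step.

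\para{Relative entropy of Markov chains}
Path-space relative entropy is a standard tool for bounding the effect of model error; see, e.g., \cite{birrell2018uncertainty}. Quoting its formula for Markov chains would shorten the text of the original proof, but that formula is precisely the outcome of the Girsanov computation. In the analysis of discrete diffusion models, Liang et al.\ \cite{liang2025discrete} avoid Girsanov's theorem by differentiating in time the relative entropy of two marginal laws and integrating the resulting inequality. Our argument works with a single time-independent equation and never compares the laws of the two chains.

% ======================================================================
\section{Problem Formulation}\label{sec:formulation}
% ======================================================================

\para{Entropy-regularized CTMDP}
The setting is that of \cite{cao2026entropy}. The state space $\mathcal S$ is finite, and each state $s$ has a finite nonempty action set $\mathcal A_s$. A model $\vartheta\in\Theta$ consists of transition rates $\lambda^a_{ss',\vartheta}\ge0$, for $s'\ne s$, and rewards $R_\vartheta(s,a)>0$. Throughout we fix an initial distribution $\rho$, a discount rate $r>0$, a reference policy $\mu$ with $\mu(a|s)>0$ for all $a\in\mathcal A_s$, and an arbitrary stationary randomized policy $\pi$. Distributions on $\mathcal S$ are row vectors and functions on $\mathcal S$ are column vectors.

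In model $\vartheta$, the state process $(S_t)_{t\ge0}$ is the Markov chain with initial law $\rho$ and generator
\[
(Q_\vartheta h)(s):=\sum_{a\in\mathcal A_s}\pi(a|s)\sum_{s'\ne s}\lambda^a_{ss',\vartheta}\big(h(s')-h(s)\big).
\]
Thus $S_t$ has law $\rho e^{tQ_\vartheta}$, and the normalized discounted occupancy measure is
\[
d_\vartheta:=\rho G_\vartheta,\qquad\text{where}\quad G_\vartheta:=\int_0^\infty re^{-rt}e^{tQ_\vartheta}\,\mathrm dt .
\]
With $R^\pi_\vartheta(s):=\sum_a\pi(a|s)R_\vartheta(s,a)$, the return of $\pi$ is
\begin{equation}\label{eq:return}
J(\vartheta):=\mathbb E^\pi_\vartheta\Big[\int_0^\infty e^{-rt}R^\pi_\vartheta(S_t)\,\mathrm dt\Big]=\frac1r\,\rho\,G_\vartheta R^\pi_\vartheta .
\end{equation}

Fix a baseline model $\theta$ and write $\lambda,R,Q,G,d$ for its data. Sums weighted by $d$ always run over the states with $d(s)>0$. Let $\KL(p\|q):=\sum_{i:p_i>0}p_i\log(p_i/q_i)$, and set
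\[
\avg g:=\sum_s d(s)\sum_a\pi(a|s)g(s,a),\qquad
K:=\sum_s d(s)\,\KL\big(\pi(\cdot|s)\,\|\,\mu(\cdot|s)\big).
\]
The baseline entropy-regularized objective with reward $g$ and temperature $\tau$ is then
\begin{equation}\label{eq:regularized}
\begin{split}
J_\tau[g]&:=\mathbb E^\pi_\theta\Big[\int_0^\infty e^{-rt}\Big(\sum_a\pi(a|S_t)g(S_t,a)-\tau\,\KL\big(\pi(\cdot|S_t)\,\|\,\mu(\cdot|S_t)\big)\Big)\mathrm dt\Big]\\
&\phantom{:}=\frac{\avg g-\tau K}{r}.
\end{split}
\end{equation}

\para{Policy Robustness in CTMDP}
We write $\tilde\lambda,\tilde R,\tilde Q,\tilde G,\tilde d$ for the data of a perturbed model $\tilde\theta\in\Theta$. A robustness guarantee is a lower bound on $J(\tilde\theta)$ that holds over a set of such models. The sets of \cite{cao2026entropy} limit a perturbation cost $g(s,a)\in(-\infty,\infty]$ through one of the two soft maxima
\[
\Phi_\tau(g):=\tau\log\sum_s d(s)\sum_a\mu(a|s)e^{g(s,a)/\tau},\qquad
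\Psi_\tau(g):=\sum_s d(s)\,\tau\log\sum_a\mu(a|s)e^{g(s,a)/\tau}.
\]
Since $\mu$ has full support, each of these is finite only if $g(s,a)<\infty$ for all $a\in\mathcal A_s$ whenever $d(s)>0$.

% ======================================================================
\section{Main Theoretical Results}\label{sec:results}
% ======================================================================

In all statements below, $\tau>0$ and $\varepsilon\ge0$ are arbitrary. The chains need not be irreducible, and neither $\pi$ nor $\rho$ need have full support.

\subsection{Robustness under Reward-only Perturbations}

\begin{theorem}[{\cite[Theorem 3.1]{cao2026entropy}}]\label{thm:reward}
Suppose that every model has the baseline rates, and let $\widehat{\mathcal C}_{\tau,\varepsilon}:=\{\tilde\theta\in\Theta\mid\Phi_\tau(R-\tilde R)\le\varepsilon\}$. Then
\[
\inf_{\tilde\theta\in\widehat{\mathcal C}_{\tau,\varepsilon}}J(\tilde\theta)\ge J_\tau[R]-\frac\varepsilon r .
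\]
If some model in $\Theta$ has reward $R-\tau\log(\pi/\mu)-\varepsilon$, then equality holds and that model attains the infimum.
\end{theorem}

The proof, in Appendix~\ref{app:reward}, is one application of the Gibbs inequality. The later results do not depend on this theorem.

\subsection{Robustness under Joint Perturbations of Dynamics and Rewards}

\para{Guarantee in Terms of Occupancy Measures}
For $d(s)>0$ define
\[
f(s,a):=\log\frac{d(s)}{\tilde d(s)}-\log\frac{\tilde R(s,a)}{R(s,a)},
\]
with $f(s,a)=\infty$ if $\tilde d(s)=0$.

\begin{theorem}[{\cite[Theorem 3.2]{cao2026entropy}}]\label{thm:global}
Let $\widetilde{\mathcal C}_{\tau,\varepsilon}:=\{\tilde\theta\in\Theta\mid\Phi_\tau(f)\le\varepsilon\}$. Then
\[
\inf_{\tilde\theta\in\widetilde{\mathcal C}_{\tau,\varepsilon}}J(\tilde\theta)\ge\exp\big(rJ_\tau[\log R]-\varepsilon-\log r\big).
\]
\end{theorem}

Here the cost $f$ already records the effect of the perturbed dynamics, so Jensen's inequality suffices; see Appendix~\ref{app:global}.

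\para{Guarantee in Terms of Transition Rates}
For $x,y>0$ let
\[
D(x,y):=x\log\frac xy-x+y .
\]
Set $D(0,y):=y$ for $y\ge0$, and $D(x,0):=\infty$ for $x>0$. The local relative entropy rate and the perturbation cost of $\tilde\theta$ are
\begin{equation}\label{eq:cost}
\ell(s,a):=\sum_{s'\ne s}D\big(\lambda^a_{ss'},\tilde\lambda^a_{ss'}\big),\qquad
c(s,a):=\ell(s,a)-r\log\frac{\tilde R(s,a)}{R(s,a)} .
\end{equation}

\begin{theorem}\label{thm:local}
Let $\mathcal C_{\tau,\varepsilon}:=\{\tilde\theta\in\Theta\mid\Psi_\tau(c)\le\varepsilon\}$. Then
\begin{equation}\label{eq:main}
\inf_{\tilde\theta\in\mathcal C_{\tau,\varepsilon}}J(\tilde\theta)\ge\exp\Big(J_\tau[r\log R]-\frac\varepsilon r-\log r\Big).
\end{equation}
\end{theorem}

This is \cite[Theorem 3.6]{cao2026entropy} without the hypothesis that $\lambda^a_{ss'}>0$ if and only if $\tilde\lambda^a_{ss'}>0$.

The idea of the proof is as follows. Let $v>0$ be $r$ times the value function of $\pi$ in the perturbed model. After division by $v(s)$, every term of the Bellman equation at $s$ has the form $y(z-1)$, where $y$ is a perturbed rate or the discount rate. The inequality
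\[
y(z-1)\ge x\log z-D(x,y)
\]
replaces $y$ by its baseline value $x$ at the price $D(x,y)$. The result is a linear inequality for $\log v$ in the \emph{baseline} model, and the prices add up to $\ell$. Averaging under $d$ then removes the generator. Appendix~\ref{app:local} contains the full proof.

\begin{remark}[\textbf{Comparison with the original proof}]
The proof in \cite[Appendix B.6]{cao2026entropy} changes measure on path space and applies Jensen's inequality over paths and over time. It then expands the log-likelihood ratio by Girsanov's theorem, compensates the counting processes, and exchanges two time integrals. Finally, it passes from policy-averaged rates and rewards to individual actions, using a joint convexity lemma and Jensen's inequality once more. All of this is replaced here by the two displays \eqref{eq:bellman} and \eqref{eq:key}. The convexity lemma is not needed because the Bellman equation is already a sum over actions. Only the closing use of the Gibbs inequality is shared.
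\end{remark}

\begin{remark}[\textbf{Dependence on the temperature}]
As shown in \cite{cao2026entropy}, all three robust sets grow with $\tau$. This is the power mean inequality: for a probability vector $q$ and $\tau_1\le\tau_2$, concavity of $u\mapsto u^{\tau_1/\tau_2}$ gives $\sum_iq_ie^{g_i/\tau_2}\le(\sum_iq_ie^{g_i/\tau_1})^{\tau_1/\tau_2}$. Hence $\Phi_\tau$ and $\Psi_\tau$ are nonincreasing in $\tau$.
\end{remark}

The cases of equality can be read from the proof, as we do in Appendix~\ref{app:equality}.

\begin{proposition}\label{prop:equality}
Let $\tilde\theta\in\mathcal C_{\tau,\varepsilon}$ and $v:=\tilde G\tilde R^\pi$. Then $J(\tilde\theta)$ equals the right-hand side of \eqref{eq:main} if and only if all of the following hold:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=12mm]
\item whenever $d(s)\pi(a|s)>0$, we have $\tilde R(s,a)=v(s)$ and $\tilde\lambda^a_{ss'}v(s')=\lambda^a_{ss'}v(s)$ for all $s'\ne s$;
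\item $v$ is constant on the support of $\rho$;
\item whenever $d(s)>0$, $\pi(\cdot|s)$ is proportional to $\mu(\cdot|s)e^{c(s,\cdot)/\tau}$;
\item $\Psi_\tau(c)=\varepsilon$.
\end{enumerate}
\end{proposition}

\begin{example}[\textbf{The bound can be attained}]
Take any baseline model, and let $\pi(a|s)=\mu(a|s)R(s,a)^{r/\tau}/Z(s)$, where $Z(s)$ is the normalizing constant. Suppose that $\Theta$ contains the model with $\tilde\lambda=\lambda$ and constant reward $\tilde R\equiv\kappa$, where
\[
r\log\kappa=\tau\sum_sd(s)\log Z(s)-\varepsilon .
\]
Then $v\equiv\kappa$ and $c=r\log(R/\kappa)$, so (i)--(iv) hold and \eqref{eq:main} is an equality.
\end{example}

% ======================================================================
\section{Conclusion}\label{sec:conclusion}
% ======================================================================

The guarantees of \cite{cao2026entropy} follow from concavity of the logarithm and one matrix identity. That identity is used twice: as the Bellman equation of the perturbed model, and as the balance equation of the baseline occupancy measure. The relative entropy rate appears as the price of exchanging one rate for another in the Bellman equation.

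\para{Limitations and Future Work}
We have simplified the proof but not tightened the bound. Proposition~\ref{prop:equality} shows that equality is a restrictive condition, which is consistent with the conservatism observed numerically in \cite{cao2026entropy}. Like that paper, we treat finite spaces and positive rewards. For infinite state spaces with unbounded rates, one would have to justify testing the balance equation against $\log v$, and we have not pursued this.

% ======================================================================
\appendix
\section{Proofs}\label{app:proofs}
% ======================================================================

\subsection{Three Elementary Facts}\label{app:facts}

All three facts are standard. We prove them to keep the paper self-contained.

\para{Resolvent identity}
In every model, $G_\vartheta$ is an average of stochastic matrices, so it is stochastic. Integrating the derivative of $t\mapsto re^{-rt}e^{tQ_\vartheta}$ over $[0,\infty)$ gives
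\begin{equation}\label{eq:resolvent}
(Q_\vartheta-rI)G_\vartheta=G_\vartheta(Q_\vartheta-rI)=-rI .
\end{equation}

\para{Tangent inequality}
If $x,y\ge0$, $D(x,y)<\infty$ and $z>0$, then
\begin{equation}\label{eq:tangent}
y(z-1)\ge x\log z-D(x,y).
\end{equation}
For $x=0$ this says $yz\ge0$. For $x>0$ we have $y>0$, and it is the inequality $u-1\ge\log u$ at $u=yz/x$, multiplied by $x$.

\para{Gibbs inequality}
Let $p,q$ be probability vectors on a finite set, with all $q_i>0$, and let $g$ be real-valued. By concavity of the logarithm,
\begin{equation}\label{eq:gibbs}
\sum_ip_ig_i-\tau\,\KL(p\|q)=\tau\sum_{i:p_i>0}p_i\log\frac{q_ie^{g_i/\tau}}{p_i}\le\tau\log\sum_iq_ie^{g_i/\tau}.
\end{equation}
This is one half of the Gibbs variational principle \cite[Proposition 1.4.2]{dupuis1997weak}.

\subsection{Proof of Theorem~\ref{thm:reward}}\label{app:reward}

\begin{proof}
On the pairs $(s,a)$ with $d(s)>0$, take $p(s,a)=d(s)\pi(a|s)$ and $q(s,a)=d(s)\mu(a|s)$. Then $\KL(p\|q)=K$, and \eqref{eq:gibbs} reads
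\begin{equation}\label{eq:gibbs_joint}
\avg g\le\tau K+\Phi_\tau(g).
\end{equation}
For $\tilde\theta\in\widehat{\mathcal C}_{\tau,\varepsilon}$, the choice $g=R-\tilde R$ gives
\[
rJ(\tilde\theta)=\avg{\tilde R}\ge\avg R-\tau K-\varepsilon=rJ_\tau[R]-\varepsilon .
\]
If $g=\tau\log(\pi/\mu)+\varepsilon$, then $\Phi_\tau(g)=\varepsilon$ and $\avg g=\tau K+\varepsilon$. Such a model therefore lies in $\widehat{\mathcal C}_{\tau,\varepsilon}$ and gives equality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}

\begin{proof}
Let $\tilde\theta\in\widetilde{\mathcal C}_{\tau,\varepsilon}$. Whenever $d(s)>0$, the cost $f(s,a)$ is finite and $\tilde d(s)\tilde R(s,a)=d(s)R(s,a)e^{-f(s,a)}$. Discard the other states in \eqref{eq:return}, and then use Jensen's inequality and \eqref{eq:gibbs_joint}:
\[
rJ(\tilde\theta)\ge\avg{Re^{-f}}\ge\exp\big(\avg{\log R}-\avg f\big)\ge\exp\big(\avg{\log R}-\tau K-\varepsilon\big).
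\]
By \eqref{eq:regularized}, the last exponent is $rJ_\tau[\log R]-\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

\begin{proof}
Let $\tilde\theta\in\mathcal C_{\tau,\varepsilon}$, so that $\ell(s,a)<\infty$ whenever $d(s)>0$. Put $v:=\tilde G\tilde R^\pi$. Then $v>0$ because $\tilde G$ is stochastic, and $\rho v=rJ(\tilde\theta)$ by \eqref{eq:return}. The identity \eqref{eq:resolvent} gives the Bellman equation and the balance equation,
\[
r(\tilde R^\pi-v)+\tilde Qv=0,\qquad d(Q-rI)=-r\rho .
\]

Fix $s$ with $d(s)>0$ and divide the Bellman equation at $s$ by $v(s)$. Apply \eqref{eq:tangent} to each term, with $(x,y)=(r,r)$ for the reward and $(x,y)=(\lambda^a_{ss'},\tilde\lambda^a_{ss'})$ for the jumps:
\begin{equation}\label{eq:bellman}
\begin{split}
0&=\sum_a\pi(a|s)\bigg[r\Big(\frac{\tilde R(s,a)}{v(s)}-1\Big)+\sum_{s'\ne s}\tilde\lambda^a_{ss'}\Big(\frac{v(s')}{v(s)}-1\Big)\bigg]\\
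&\ge\sum_a\pi(a|s)\bigg[r\log\frac{\tilde R(s,a)}{v(s)}+\sum_{s'\ne s}\lambda^a_{ss'}\log\frac{v(s')}{v(s)}-\ell(s,a)\bigg]\\
&=\sum_a\pi(a|s)\big[r\log R(s,a)-c(s,a)\big]+\big((Q-rI)\log v\big)(s).
\end{split}
\end{equation}
Multiply by $d(s)$ and sum over $s$. The balance equation and concavity of the logarithm give
\begin{equation}\label{eq:key}
\avg{r\log R}-\avg c\le r\sum_s\rho(s)\log v(s)\le r\log\big(rJ(\tilde\theta)\big).
\end{equation}
Finally, apply \eqref{eq:gibbs} at each state with $p=\pi(\cdot|s)$, $q=\mu(\cdot|s)$ and $g=c(s,\cdot)$, and average under $d$:
\begin{equation}\label{eq:budget}
\avg c\le\tau K+\Psi_\tau(c)\le\tau K+\varepsilon .
\end{equation}
By \eqref{eq:key}, \eqref{eq:budget} and \eqref{eq:regularized}, we have $\log(rJ(\tilde\theta))\ge J_\tau[r\log R]-\varepsilon/r$. This proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:equality}}\label{app:equality}

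\begin{proof}
The bound is attained exactly when each inequality in Appendix~\ref{app:local} is an equality. Equality holds in \eqref{eq:tangent} if and only if $yz=x$. Hence equality in \eqref{eq:bellman} at every state with $d(s)>0$, which is the same as equality in the first step of \eqref{eq:key}, is condition (i). By strict concavity, equality in the second step of \eqref{eq:key} is (ii). Equality holds in \eqref{eq:gibbs} if and only if $p$ has full support and $q_ie^{g_i/\tau}/p_i$ does not depend on $i$. So equality in the first step of \eqref{eq:budget} is (iii), and equality in the second step is (iv).
\end{proof}

\end{document}
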